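# Semi-supervised Community Detection via Self-supporting Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to predict the community of a new node in a partially labeled network drawn from a degree-corrected block model. Jiang and Ke (2023) proved an exponential error bound for this problem, conditional on an accurate preliminary clustering of the unlabeled nodes. We remove that condition and cover regimes in which most nodes cannot be clustered. The error exponent is governed by the total degree of a *core*, which consists of the labeled nodes and the unlabeled nodes that have enough edges into the core to be classified. A polynomial-time algorithm attains this exponent without knowing the degrees or the signal strength. A minimax lower bound matches it, up to a constant factor in the signal strength, for arbitrary degree sequences when there are three or more communities. For two communities the same holds under a mild condition on the degrees. When the core holds almost all of the total degree, we also find the exact constant in the exponent, including the case where scarce labels are the bottleneck.

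## 1 Introduction

Many networks come with community labels for a few nodes and none for the rest. In a citation network, for example, the research areas of some established authors are on record, and one wants the area of a newcomer. Formally, we observe the adjacency matrix $A$ of an undirected network on $[n]$ with communities $\mathcal C_1,\dots,\mathcal C_K$. The label $y_i$ is known for $i\in\mathcal L$ and unknown for $i\in\mathcal U=[n]\setminus\mathcal L$. A new node arrives with edge vector $X\in\{0,1\}^n$, and we wish to predict its label $k^*$.

Jiang and Ke (2023) posed this problem in the degree-corrected block model (DCBM). Let $\theta_i$ and $\theta^*$ be the degree parameters of the existing nodes and of the new node, and let $L_k$ be the sum of $\theta_i$ over the labeled nodes of community $k$. Their Corollary 1 shows that their classifier AngleMin+ satisfies
$$
\mathbb P(\hat y\ne k^*)\le \epsilon+C\exp\big(-c\,\beta^2\,\|\theta\|_1\min\{\theta^*,\min_kL_k\}\big).\tag{1}
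$$
Here $\beta$ is a lower bound on the absolute eigenvalues of the connectivity matrix, and $\epsilon$ is the probability that a preliminary clustering of $\mathcal U$ misplaces more than a small share of $\|\theta\|_1$. Their Theorem 3 assumes that this clustering succeeds and that $\theta^*\lesssim\min_kL_k$. It shows that the exponent is then within a constant factor of that of an ideal classifier, which knows everything except $k^*$.

Other work on partially labeled block models includes Kanade et al. (2014), Cai et al. (2017) and Avrachenkov and Dreveton (2020). Li et al. (2019) gave a bound that decays polynomially in the average degree for an assortative DCBM. Jiang and Ke (2025) treated mixed memberships. Without labels, sharp exponents are known when almost all nodes are recoverable (Abbe and Sandon, 2015; Gao et al., 2018; Dreveton et al., 2025). Arts (2026) gave a sufficient condition for exact recovery that includes a penalty for unknown degrees. Ke and Wang (2022) showed how the degree distribution enters the optimal rate for mixed memberships.

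These results leave three questions about (1). First, the term $\epsilon$ can dominate the bound. Jiang and Ke show that $\epsilon\to0$ when the unlabeled degrees are comparable and $\beta\|\theta_{\mathcal U}\|\gtrsim\sqrt{\log n}$. Second, the bound says nothing when much of the total degree sits on nodes that are too sparse to cluster. Third, the constant in the exponent is undetermined, and there is no matching lower bound when labels are scarce.

We address all three. Our algorithm, CoreMatch, satisfies
$$
\mathbb P(\hat y\ne k^*)\le C\exp\big(-c\,\Delta^2\,m\,\min\{\theta^*,L\}\big),\qquad L=\min_{k\ne l}(L_k+L_l).\tag{2}
$$
Here $\Delta\ge\beta$ is the separation between rows of the connectivity matrix, and $m$ is the volume of the core defined in Section 2. There is no term $\epsilon$, the connectivity matrix may be singular, and one community may have no labels. Under the conditions just quoted, $m=\|\theta\|_1$ for large $n$. In general $m$ can be far smaller, and Theorem 2 shows that every classifier then pays this price. Theorem 3 gives the exact exponent when $m\sim\|\theta\|_1$.

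## 2 Semi-supervised community detection on a core

**2.1 The DCBM and its core.** In the DCBM (Karrer and Newman, 2011), all edges are independent, and
$$
\mathbb P(A_{ij}=1)=\theta_i\theta_jP_{y_iy_j}\quad(i\ne j),\qquad \mathbb P(X_j=1)=\theta^*\theta_jP_{k^*y_j}.
$$
Here $\theta_i,\theta^*\in(0,1]$, and $P$ is symmetric and nonnegative with unit diagonal. For $S\subset[n]$, put
$$
\mathrm{vol}(S)=\sum_{i\in S}\theta_i,\quad v^S_k=\mathrm{vol}(S\cap\mathcal C_k),\quad \alpha_k^S=\sum_lP_{kl}v_l^S,\quad q^S_k(l)=\frac{P_{kl}v^S_l}{\alpha^S_k}.
$$
The *profile* $q_k^S$ is a probability row vector. It describes how a node of community $k$ divides its edges into $S$ among the communities. We omit the superscript when $S=[n]$.

An unlabeled node $j$ can be classified from its edges into an already classified set $S$ when $\Delta^2\theta_j\mathrm{vol}(S)$ is large. This suggests a weighted analogue of the $k$-core of Seidman (1983).

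**Definition 1.** Let $\lambda>0$. A set $S\supset\mathcal L$ is *self-supporting at level $\lambda$* if $\lambda\theta_j\mathrm{vol}(S)\ge1$ for all $j\in S\cap\mathcal U$. Unions of such sets are self-supporting. We write $\mathrm{Core}(\lambda)$ for the largest one and $m(\lambda)$ for its volume.

By maximality, the unlabeled nodes of the core are exactly those with $\lambda\theta_jm(\lambda)\ge1$. Let $V(x)$ be the volume of $\mathcal L\cup\{j\in\mathcal U:\theta_j\ge x\}$. This set lies in the core whenever $\lambda xV(x)\ge1$. Hence
$$
V(x)\le\max\{m(\lambda),1/(\lambda x)\},\qquad \lambda\theta_jV(\theta_j)<1\ \text{ for }j\notin\mathrm{Core}(\lambda).\tag{3}
$$

**Example 1.** If all $\theta_i$ equal $\theta_0$, the core is $[n]$ when $\lambda n\theta_0^2\ge1$ and is $\mathcal L$ otherwise.

Power laws give intermediate cores. Let the $r$th largest unlabeled parameter be $\frac12(1+r/h)^{-\nu}$, with $\nu\in(1/2,1)$ and $1\le h\le|\mathcal U|$. For $r\ge h$, the top $r$ nodes have volume of order $h(r/h)^{1-\nu}$. They support themselves when $\lambda h(r/h)^{1-2\nu}\gtrsim1$. Moreover, either $\mathcal L$ holds half the volume of the core, or the unlabeled part supports itself at level $2\lambda$. So, when $\lambda h$ exceeds a large constant,
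$$
m(\lambda)\asymp\mathrm{vol}(\mathcal L)+\min\big\{\mathrm{vol}(\mathcal U),\ h(\lambda h)^{(1-\nu)/(2\nu-1)}\big\}.
$$
Adding ever more low-degree nodes sends $\|\theta\|_1$ to infinity but leaves $m(\lambda)$ bounded.

**2.2 The CoreMatch algorithm.** Like AngleMin+, our method compares edge counts into a few clusters in a way that does not depend on the scale of the counts. It differs in that it first decides which nodes to cluster. It has one tuning constant $\delta\in(0,1)$. Ties are broken in a fixed order.

*Step 1: candidates.* Put each node in a reference set $R$ independently with probability $\delta$. For $J\subset[K]$, let $W_J=\mathcal U\cup\{i\in\mathcal L:y_i\in J\}$, and let $\deg_J(j)$ count the neighbors of $j$ in $R\cap W_J$. For each $J$ and each $\tau\in\{0,\dots,n\}$, form the candidate
$$
S=\{j\in\mathcal U\setminus R:\deg_J(j)\ge\tau\}\cup\{i\in\mathcal L\setminus R:y_i\in J\}.
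$$
For each $k\in J$, merge the labeled nodes of $S$ with label $k$ into one *labeled unit*. Each unlabeled node of $S$ is a unit by itself. Let $N$ be the number of units, and put
$$
B_{uu'}=\sum_{i\in u,\,j\in u'}A_{ij},\qquad E=\sum_{u,u'}B_{uu'},\qquad \eta=\sqrt{E(N+\sqrt E)}.
$$
Discard the candidate if $E=0$ or if a labeled unit is empty.

*Step 2: clustering.* Compute the nonnegative fit $\hat\Gamma$ to $B$ described in Section 2.3. Write its $u$th row as $w_ur_u$, where $w_u\ge0$ and $r_u$ is a probability vector. By enumeration, choose centers $\hat p_1,\dots,\hat p_K$ among the $r_u$ to minimize $\sum_uw_u\min_a\|r_u-\hat p_a\|_1$. Assign each unit $u$ to the cluster $z(u)$ with the nearest center. Put
$$
s=\min_{a\ne b}\|\hat p_a-\hat p_b\|_1,\qquad \hat q_a(b)=\sum_{u:z(u)=b}\hat p_a(u).
$$

*Step 3: selection.* A candidate *passes* if
$$
\min_a\sum_{u:z(u)=a}w_u\ge\delta E,\qquad w_u\ge\delta^2E\ \text{ for all labeled units},\qquad \eta\le\delta^3sE.\tag{4}
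$$
Select the passing candidate with the largest $E$.

*Step 4: matching and prediction.* Let $x^*\in\mathbb R^K$ count the edges from the new node into the $K$ selected clusters. For $k\notin J$, let $x^{(k)}$ count the edges from $\mathcal L\cap\mathcal C_k$ into them. Define
$$
\mathrm{score}_a(x)=\sum_b(x_b+\delta\|x\|_1)\log(\hat q_a(b)+\delta).
$$
Consider the bijections $\sigma$ from labels to clusters that send each $k\in J$ to the cluster of its unit. Among them, let $\hat\sigma$ maximize $\sum_{k\notin J}\mathrm{score}_{\sigma(k)}(x^{(k)})$. Output
$$
\hat y=\arg\max_k\mathrm{score}_{\hat\sigma(k)}(x^*).
$$
If no candidate passes or no such bijection exists, output $1$.

**Remark 1.** The noise in $B$ has cut norm of order $\eta$. Merging labeled nodes and dropping low-degree nodes both reduce $N$, and hence $\eta$. The test (4) compares this noise with the observed separation, so $\Delta$ and $m$ need not be known.

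**2.3 The low-rank fit.** We need a fit that tolerates arbitrary degrees and fails only with exponentially small probability. We obtain it by optimizing the normalization of $B$. For a positive vector $\mu$ and a matrix $M$, write $M_\mu=\mathrm{diag}(\mu)^{-1/2}M\,\mathrm{diag}(\mu)^{-1/2}$. Let $\varsigma_i$ denote the $i$th largest singular value.

If $\mathrm{rank}(B)\le K$, set $\hat\Gamma=B$. Otherwise, find $\hat\mu$ that minimizes
$$
F(\mu)=\prod_{i=1}^{K+1}\varsigma_i(B_\mu)\quad\text{over}\quad\mathcal D=\Big\{\mu:\ \min_u\mu_u\ge\frac1{3N},\ \sum_u\mu_u\le1\Big\}
$$
to within a factor of 2. Let $\tilde\Gamma$ be the matrix for which $\tilde\Gamma_{\hat\mu}$ is a best rank-$K$ approximation of $B_{\hat\mu}$. Let $\hat\Gamma$ be its entrywise positive part.

Write $\|M\|_1=\sum_{u,u'}|M_{uu'}|$, and let $\|M\|_\square=\max_{x,z\in\{\pm1\}^N}x'Mz$ be the cut norm.

**Lemma 1.** *For fixed $K$, $\hat\Gamma$ is computable in polynomial time. For every nonnegative $\Gamma$ of rank at most $K$, we have $\|\hat\Gamma-\Gamma\|_1\le C_K\|B-\Gamma\|_\square$.*

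**Remark 2.** The use of Grothendieck's theorem for sparse networks goes back to Guédon and Vershynin (2016) and Le et al. (2017). Jain and Orlitsky (2020) estimate low-rank distributions in $\ell_1$ by a different regularized SVD. Lemma 1 is deterministic, so it inherits the exponential tails of the cut norm.

## 3 Theoretical properties

Fix $K\ge2$, $C_1\ge1$ and $\kappa>0$. We assume
$$
\|P\|_{\max}\le C_1,\qquad \min_{k\ne l}\|P(e_k-e_l)\|\ge\sqrt2\,\Delta>0.\tag{5}
$$
The eigenvalue condition behind (1) implies the second inequality with $\Delta=\beta$. Call $S$ *$\kappa$-balanced* if $v_k^S\ge\kappa\,\mathrm{vol}(S)$ for all $k$. For a small constant $c_0$, we assume
$$
[n]\text{ and }\mathrm{Core}(c_0\Delta^2)\text{ are }\kappa\text{-balanced}.\tag{6}
$$
Balance of $[n]$ is also assumed by Jiang and Ke (2023). Balance of the core asks that every community be represented among the informative nodes. We make no assumption on the spread of the $\theta_i$.

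**3.1 The misclassification error of CoreMatch.**

**Theorem 1.** *There is $\delta_0=\delta_0(K,C_1,\kappa)>0$ with the following property. For each $\delta\le\delta_0$, there are positive constants $c_0\le\kappa$, $c$ and $C$, depending only on $(K,C_1,\kappa,\delta)$, such that (5) and (6) imply*
$$
\mathbb P(\hat y\ne k^*)\le C\exp\big(-c\,\Delta^2\,m(c_0\Delta^2)\min\{\theta^*,L\}\big).
$$

When most of the volume is informative, balance of the core is automatic.

**Corollary 1.** *Suppose (5) holds, $[n]$ is $\kappa$-balanced and $\delta$ is small enough. There are constants $M,c,C$, depending only on $(K,C_1,\kappa,\delta)$, for which the following holds. If the unlabeled nodes with $\Delta^2\theta_j\|\theta\|_1<M$ have volume at most $\kappa\|\theta\|_1/2$, then*
$$
\mathbb P(\hat y\ne k^*)\le C\exp\big(-c\,\Delta^2\|\theta\|_1\min\{\theta^*,L\}\big).
$$

**Remark 3.** Corollary 2 of Jiang and Ke (2023) proves consistency when $\min_{\mathcal U}\theta_j\ge q_0\max_{\mathcal U}\theta_j$ and $\beta\|\theta_{\mathcal U}\|\gtrsim\sqrt{\log n}$. The first condition gives $\beta^2\theta_j\|\theta\|_1\ge q_0\beta^2\|\theta_{\mathcal U}\|^2$ for all $j\in\mathcal U$. So our Corollary 1 yields (1) with $\epsilon=0$ as soon as $\beta\|\theta_{\mathcal U}\|$ exceeds a constant.

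**3.2 Comparison with minimax lower bounds.** Fix $\theta$, $\theta^*$, $\mathcal L$, the observed labels and $\Delta$. Define
$$
\mathcal R=\inf_{\tilde y}\sup\mathbb P(\tilde y\ne k^*),
$$
where the supremum is over all $P$, $k^*$ and labels on $\mathcal U$ that satisfy (5) and (6).

For $K\ge3$, put $\rho=1$. For $K=2$, let $\rho\ge1$ be the smallest number such that
$$
\sum_{i\in\mathcal U:\,\theta_i\le\theta_j}\theta_i^2\le\rho\max_{i\in\mathcal U:\,\theta_i\le\theta_j}\theta_iV(\theta_i)\qquad\text{for all }j\in\mathcal U.
$$
The $r$th largest unlabeled parameter satisfies $r\theta_i^2\le\theta_iV(\theta_i)$, so $\rho\le1+\log n$ always. Also $\rho\le\max_{\mathcal U}\theta_i/\min_{\mathcal U}\theta_i$, and $\rho=O(1)$ for the power laws of Example 1.

**Theorem 2.** *Suppose $\max_i\theta_i\le1/2$ and $\Delta\le1$. Suppose also that some labeling of $\mathcal U$ makes both sets in (6) $4\kappa$-balanced. Then*
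$$
\mathcal R\ge\tfrac14e^{-4/\kappa}\exp\big(-8\Delta^2\,m(8K\rho\Delta^2)\min\{\theta^*,L\}\big).
$$
*This holds even for classifiers that know $\theta$, $\theta^*$ and $P$.*

Write $\mathcal E(\Delta)=\Delta^2m(\Delta^2)\min\{\theta^*,L\}$. Theorems 1 and 2 together give
$$
c\,e^{-\mathcal E(C\sqrt\rho\,\Delta)}\le\mathcal R\le C\,e^{-\mathcal E(c\Delta)}.
$$
For $K\ge3$, this determines the minimax error up to a constant factor in $\Delta$, whatever the degree sequence. The ideal classifier has exponent at least of order $\Delta^2\theta^*\|\theta\|_1$, which can be larger by an unbounded factor, as in Example 1.

We next find the exact exponent. Consider a sequence of models, and put $D^*=\theta^*\alpha_{k^*}$ and $D_k=L_k\alpha_k$. Up to self-loop terms, these are the expected degree of the new node and the total expected degree of the $k$th labeled class. Call class $k$ *light* if $L_k\le\sqrt{\theta^*}$. Let $\mathfrak S$ be the group of permutations of $[K]$ that move only light classes. For $\sigma\in\mathfrak S$ and $k\in[K]$, define a nearby model $\mathcal M(\sigma,k)$ as follows.

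- Move the labeled nodes of each class $l$ to community $\sigma(l)$, and multiply their parameters by $\alpha_l/\alpha_{\sigma(l)}$.
- Put the new node in community $k$, with parameter $D^*/\alpha_k$.
- Rename community $\sigma(l)$ as $l$, for each $l$.

These models include the original one. They share the observed labels and, asymptotically, the expected degrees. The correct answer in $\mathcal M(\sigma,k)$ is $\sigma^{-1}(k)$. Let $\mathrm{Err}(\tilde y)$ be the largest error probability of $\tilde y$ over them. With $g_t(k,l)=1-\sum_bq_k(b)^{1-t}q_l(b)^t$, define
$$
I=\min\Big\{D^*\min_{k\ne l}\max_{0\le t\le1}g_t(k,l),\ \ \min_{\sigma\ne\sigma'\in\mathfrak S}\ \max_{0\le t\le1}\sum_kD_k\,g_t(\sigma(k),\sigma'(k))\Big\},\tag{7}
$$
where an empty minimum is $+\infty$.

**Theorem 3.** *Suppose (5) holds with equality in its second part, $[n]$ is $\kappa$-balanced, $\min_{k,l}P_{kl}\ge r_0$ for a constant $r_0>0$, $\theta^*\to0$ and $I\to\infty$. Suppose that, for every fixed $M$, the unlabeled nodes with $\Delta^2\theta_j\|\theta\|_1<M$ have volume $o(\|\theta\|_1)$. Then*
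$$
\inf_{\tilde y}\mathrm{Err}(\tilde y)=e^{-(1+o(1))I}.
$$
*For each small fixed $\delta$, CoreMatch has $\mathrm{Err}(\hat y)\le e^{-(1-C\delta)I}$ for large $n$, where $C=C(K,C_1,\kappa,r_0)$. It therefore attains the exact exponent when $\delta\to0$ slowly enough.*

**Remark 4.** The first term of (7) is the cost of placing the new node in a cluster. The second is the cost of naming the clusters, a network counterpart of the exponential value of labels found by Castelli and Cover (1995).

Suppose the $\alpha_k$ are equal and $\theta^*=o(L)$. Then the first term is the smaller, and the lower bound varies only $k^*$, so it also applies to the ideal classifier. The ratio of log-risks, which Theorem 3 of Jiang and Ke (2023) bounds below by a small constant for AngleMin+, then tends to 1 for CoreMatch as $\delta\to0$ slowly.

**Remark 5.** For $K=2$, $P_{12}=b$ and $v_1=v_2$, formula (7) reads
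$$
I=\tfrac12(1-\sqrt b)^2\,\|\theta\|_1\min\{\theta^*,L_1+L_2\}.
$$
Lemma 2 of Jiang and Ke (2023) treats $b\to1$ with $\theta^*=o(\min_kL_k)$. Its lower bound on the risk has exponent $2I$, and its upper bound has an exponent between $8I/9$ and $I$. Theorem 3 closes both gaps.

**3.3 In-sample classification.** To classify $i\in\mathcal U$, delete it from the network and treat it as the new node.

**Corollary 2.** *Under the conditions of Corollary 1, every $i\in\mathcal U$ satisfies*
$$
\mathbb P(\hat y_i\ne y_i)\le C\exp\big(-c\,\Delta^2\|\theta\|_1\min\{\theta_i,L\}\big).
$$

**Conclusion and discussions.** The part of a network that helps to classify a new node is its core, and it can be exploited in polynomial time. Some questions remain. For $K=2$ our bounds differ by the factor $\sqrt\rho$ in $\Delta$, which can be unbounded for sequences such as $\theta_{(r)}\propto r^{-1/2}$. We do not find the exact constant when the core is only part of the network. Finally, CoreMatch is slower than AngleMin+, and we have not tested it numerically.

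# Appendix

## A Preliminaries

Unless stated otherwise, $c$, $C$ and implied constants depend only on $(K,C_1,\kappa)$. We choose $\delta$ small in terms of these, and then $c_0$ small in terms of these and $\delta$. Write $\lambda=c_0\Delta^2$ and $m=m(\lambda)$. Since $\Delta\le C$, $\lambda$ is as small as we need.

Let $Z$ be a sum of independent $[0,1]$-valued variables. We use the Chernoff bounds
$$
\mathbb P(Z\ge2x)\le e^{-x/3}\ \text{ if }\mathbb EZ\le x,\qquad \mathbb P(Z\le x/2)\le e^{-x/8}\ \text{ if }\mathbb EZ\ge x,\tag{8}
$$
and $\mathbb P(Z\ge x)\le(e\,\mathbb EZ/x)^x$.

**Lemma 2.** *If a nonempty set $S$ is $\kappa'$-balanced, then $\|q_k^S-q_l^S\|_1\ge c\kappa'\Delta$ for $k\ne l$.*

*Proof.* Let $x=\alpha_k^S/\alpha_l^S$ and $h=\max_b|P_{kb}-xP_{lb}|$. Since $v_b^S/\alpha_k^S\ge\kappa'/C_1$, we have $\|q_k^S-q_l^S\|_1\ge\kappa'h/C_1$. The coordinates $b=k$ and $b=l$ give
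$$
|1-x|(1+P_{kl})=|(1-xP_{kl})+(P_{kl}-x)|\le2h.
$$
Therefore $\max_b|P_{kb}-P_{lb}|\le(1+2C_1)h$, and (5) gives $h\ge c\Delta$. ∎

## B Proof of Lemma 1

*Accuracy.* We use the factorization form of Grothendieck's theorem (Pisier, 2012). For every real $N\times N$ matrix $M$, there are probability vectors $\mu^1,\mu^2$ such that, for all $x$ and $z$,
$$
|x'Mz|\le2\|M\|_\square\Big(\sum_u\mu^1_ux_u^2\Big)^{1/2}\Big(\sum_u\mu^2_uz_u^2\Big)^{1/2}.
$$
Averaging $\mu^1$, $\mu^2$ and the uniform vector gives $\mu\in\mathcal D$ with $\|M_\mu\|\le6\|M\|_\square$. Conversely, every $\mu\in\mathcal D$ satisfies $\|M\|_\square\le\|M_\mu\|$ and, by Cauchy–Schwarz, $\|M\|_1\le\|M_\mu\|_F$. In particular,
$$
\|M\|_1\le6\sqrt{\mathrm{rank}(M)}\,\|M\|_\square.\tag{9}
$$
This settles the case $\mathrm{rank}(B)\le K$.

Otherwise, choose $\mu^\circ\in\mathcal D$ with $\|(B-\Gamma)_{\mu^\circ}\|\le6\|B-\Gamma\|_\square$. Then $\varsigma_{K+1}(B_{\mu^\circ})\le6\|B-\Gamma\|_\square$. Let $\mu'=(\hat\mu+\mu^\circ)/2$. The matrix $B_{\mu'}$ is obtained from either $B_{\hat\mu}$ or $B_{\mu^\circ}$ by multiplying on both sides by a diagonal matrix of norm at most $\sqrt2$. Hence
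$$
F(\hat\mu)\le2F(\mu')\le2^{K+2}\,\varsigma_{K+1}(B_{\mu^\circ})\prod_{i\le K}\varsigma_i(B_{\hat\mu}).
$$
The last product is positive. Canceling it gives
$$
\|B-\tilde\Gamma\|_\square\le\varsigma_{K+1}(B_{\hat\mu})\le6\cdot2^{K+2}\|B-\Gamma\|_\square.
$$
Now apply (9) to $\tilde\Gamma-\Gamma$, which has rank at most $2K$. Taking the positive part cannot increase the error.

*Computation.* In the variables $\log\mu_u$, the set $\mathcal D$ is convex and compact, and $\log F$ is $(K+1)$-Lipschitz in the maximum norm. Also $F(\mu)=\|e^Y(\wedge^{K+1}B)e^Y\|$, where $Y$ is diagonal and linear in $\log\mu$.

For real diagonal $Y_0$ and $Y_1$, the matrix function $\zeta\mapsto e^{Y_0+\zeta Y_1}(\wedge^{K+1}B)e^{Y_0+\zeta Y_1}$ is entire, and its norm depends only on $\mathrm{Re}\,\zeta$. By the three-lines theorem, $\log F$ is convex (compare Sezginer and Overton, 1990). The ellipsoid method therefore minimizes it to additive accuracy $\log2$ in polynomial time. ∎

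## C The selected candidate

For a candidate $S$, let $T_{kb}$ be the fraction of $v_k^S$ placed in cluster $b$.

**Lemma 3.** *Assume (5), (6) and $\lambda m\ge1$. With probability at least $1-Ce^{-c\delta^2m}$, a candidate $S$ is selected and, after renaming its clusters, has the following properties.*

*(a) $\mathrm{vol}(S)\ge cm$, and $S$ is $c\delta$-balanced.*

*(b) Each labeled unit is in the cluster named by its label, and $T_{kk}\ge1-C\delta$ for all $k$.*

*(c) $\|\hat q_k-q_k^ST\|_1\le C\delta^2\min_{l\ne l'}\|q_l^S-q_{l'}^S\|_1$ for all $k$.*

*(d) If $m\ge(1-\delta)\|\theta\|_1$, then $\mathrm{vol}(S)\ge(1-C\delta)\|\theta\|_1$.*

We call a candidate with these properties *accurate*.

*Proof.* **Part 1: one candidate is close to the core.** Take $J=\{k:L_k\ge\delta m\}$ and $\gamma=\delta\kappa\|\theta\|_1/4$. Each community has volume at least $\kappa\|\theta\|_1/2$ in $W_J$. By (8), outside an event of probability $Ce^{-c\delta^2m}$, both of the following hold:

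- $R$ takes at most a fraction $2\delta$ of the volume of $[n]$, of the core, and of each labeled class in $J$;
- $\mathrm{vol}(R\cap W_J\cap\mathcal C_k)\ge\gamma$ for all $k$.

Fix such an $R$. The variables $\deg_J(j)$, $j\in\mathcal U\setminus R$, are independent. Their means lie in $[\gamma\theta_j,C'\gamma\theta_j]$, where $C'=8C_1/\kappa$. Put
$$
t=\frac1{\lambda m}\le1,\qquad t'=\frac t{2e^2C'},\qquad\tau=\lceil\gamma t/2\rceil.
$$
Let $S^\circ$ be the candidate $(J,\tau)$. A threshold above $n$ defines the same set as the threshold $n$.

Unlabeled core nodes have $\theta_j\ge t$, and $\gamma t\ge\delta\kappa/(4\lambda)$. So each of them outside $R$ misses the threshold with probability at most $e^{-\gamma t/8}\le\delta$. By (8), those that miss it have volume at most $2\delta m$, except with probability $e^{-\delta m/3}$. Thus
$$
\mathrm{vol}(\mathrm{Core}(\lambda)\setminus S^\circ)\le(K+4)\delta m.\tag{10}
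$$

By (3), $V(t')\le Cm$. So at most $Cm/t'$ unlabeled nodes have $\theta_j\ge t'$. A node with $\theta_j<t'$ has $\mathbb E\deg_J(j)\le(\theta_j/t')\tau/e^2$. It reaches the threshold with probability at most $(\theta_j/t')^\tau e^{-\tau}\le\theta_j/(t'\tau)$. The expected number of such nodes in $S^\circ$ is at most
$$
\frac{\|\theta\|_1}{t'\tau}\le\frac{8\lambda}{\delta\kappa}\cdot\frac m{t'}\le\frac m{t'}.
$$
Except with probability $e^{-m/3}$, there are at most $2m/t'$ of them, and their volume is at most $2m$. We conclude that
$$
\min_kv_k^{S^\circ}\ge\kappa m/2,\qquad\mathrm{vol}(S^\circ)\le Cm,\qquad N+m\le C\lambda m^2.\tag{11}
$$
Also, each labeled unit of $S^\circ$ has volume at least $\delta m/2$.

**Part 2: the noise.** Condition on $R$ and on all edges that touch $R$. This fixes the candidates and leaves the law of the edges inside them unchanged. For a candidate $S$, write $v=\mathrm{vol}(S)$ and $\Gamma_{uu'}=\mathrm{vol}(u)\mathrm{vol}(u')P_{y_uy_{u'}}$. Then $\Gamma$ has rank at most $K$, and
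$$
v^2/K\le\|\Gamma\|_1\le C_1v^2,\qquad\|\mathbb EB-\Gamma\|_1=\sum_{i\in S}\theta_i^2\le v.
$$
For fixed sign vectors $x$ and $z$, the form $x'(B-\mathbb EB)z$ is a sum of independent centered terms bounded by 2, with total variance at most $2C_1v^2$. Bernstein's inequality and a union bound over the $4^N$ choices give
$$
\|B-\Gamma\|_\square\le C\big(v\sqrt{N+m}+N+m\big),\tag{12}
$$
except with probability $e^{-N-m}$. For fixed $J$ the candidates are nested, so distinct ones have distinct $N$. Hence (12) holds for all candidates, except with probability $2^Ke^{-m}$. The rest of the proof is deterministic.

**Part 3: the clustering cost.** Write the $u$th row of $\Gamma$ as $d_up_{y_u}$, where $d_u=\mathrm{vol}(u)\alpha^S_{y_u}$ and the $p_k$ are probability vectors. Then $\|p_k-p_l\|_1=\|q_k^S-q_l^S\|_1$. Summing $p_k$ over each cluster gives $q_k^ST$.

Let $\xi=\|\hat\Gamma-\Gamma\|_1$. By Lemma 1, $\xi\le C\|B-\Gamma\|_\square$. We have $\sum_u|w_u-d_u|\le\xi$, and hence $\sum_uw_u\|r_u-p_{y_u}\|_1\le2\xi$. Taking as centers the rows $r_u$ nearest to the $p_k$ gives cost at most $4\xi$. By the triangle inequality, the optimal centers satisfy
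$$
\sum_uw_u\|p_{y_u}-\hat p_{z(u)}\|_1\le6\xi.\tag{13}
$$

**Part 4: $S^\circ$ passes.** For $S^\circ$, (11) and (12) give $\|B-\Gamma\|_\square\le C\sqrt\lambda\,m^2$. Hence $E\asymp m^2$, and both $\xi$ and $\eta$ are at most $C\sqrt{c_0}\,\Delta E$.

Each community has $w$-weight at least $cE$. By (13), each $p_k$ is within $C\sqrt{c_0}\,\Delta$ of some center. By Lemma 2, the $p_k$ are $c\Delta$ apart. So these $K$ centers are distinct, and $s\ge c\Delta$.

By (13) again, the units not assigned to the center of their own community have weight at most $C\sqrt{c_0}\,E$. Every cluster therefore has weight at least $cE\ge\delta E$. A labeled unit has $w_u\ge d_u-\xi\ge c\delta E\ge\delta^2E$. Finally, $\eta\le\delta^3sE$ for small $c_0$. Thus (4) holds.

**Part 5: the selected candidate is accurate.** Consider any passing candidate whose $E$ is at least that of $S^\circ$. Then $E\ge cm^2$, so $N+m\le C\eta^2/E$. Since $s\le2$, (4) gives $\eta\le2\delta^3E$. By (12),
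$$
\big|E-\|\Gamma\|_1\big|\le\|B-\Gamma\|_\square\le C\big(v\eta/\sqrt E+\eta^2/E\big)\le C\delta^3(v^2+E).\tag{14}
$$
It follows that $E\asymp v^2$, $v\ge cm$ and $\xi\le C\eta\le C\delta^3sE$.

Each cluster has weight at least $\delta E$. By (13), each center is within $C\delta^2s<s/4$ of some $p_k$. Different centers are at least $s$ apart, so they correspond to different $k$. Rename the clusters accordingly. Then $s\le2\min_{k\ne l}\|p_k-p_l\|_1$, and summing over clusters proves (c).

A misplaced unit has $\|p_{y_u}-\hat p_{z(u)}\|_1\ge s/2$. By (13), the misplaced units have $w$-weight at most $C\delta^3E$. By (4), none of them is a labeled unit. Their $d$-weight is also at most $C\delta^3E$. Hence the $d$-weight of community $k$ satisfies
$$
v_k^S\alpha_k^S\ge\delta E-C\delta^3E\ge\delta E/2.
$$
Since $\alpha_k^S\le C_1v$, we get $v_k^S\ge c\delta v$, which proves (a). Since $\alpha_k^S\ge v_k^S\ge c\delta v$, the misplaced units have volume at most $C\delta^2v\le C\delta\min_kv_k^S$. This proves (b).

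For (d), let $\Phi(S)=\sum_{i,j\in S}\theta_i\theta_jP_{y_iy_j}$, which equals $\|\Gamma\|_1$. By (10), $\Phi([n])-\Phi(S^\circ)\le C\delta\|\theta\|_1^2$. Applying (14) to both $S^\circ$ and $S$ gives the same bound for $S$. On the other hand,
$$
\Phi([n])-\Phi(S)\ge\sum_{i\notin S}\theta_i\alpha_{y_i}\ge\kappa\|\theta\|_1\mathrm{vol}([n]\setminus S).
$$
This proves (d). ∎

## D Proof of Theorem 1 and Corollaries 1 and 2

*Proof of Theorem 1.* If $\lambda m<1$, then $\Delta^2m\theta^*<1/c_0$, and the claim holds with a large constant. So assume $\lambda m\ge1$.

For each $J$, consider the passing candidate with the largest $E$ among those built from $J$. This candidate, its clusters and its accuracy depend only on $R$ and on the edges inside $W_J$. Condition on these, and suppose the candidate is accurate. The edges counted in $x^*$ and in $x^{(k)}$, $k\notin J$, remain independent with their original laws. With $\tilde q_k=q_k^ST$,
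$$
\mathbb Ex^*=\theta^*\alpha_{k^*}^S\tilde q_{k^*},\qquad\mathbb Ex^{(k)}=L_k\alpha_k^S\tilde q_k.
$$

For a pair $(k,l)$, put
$$
\phi_b=\log\frac{\hat q_l(b)+\delta}{\hat q_k(b)+\delta},\qquad f_b=\phi_b+\delta\sum_{b'}\phi_{b'},\qquad\hat g_t(k,l)=\sum_b\tilde q_k(b)(1-e^{tf_b}).
$$
Then $\mathrm{score}_l(x)-\mathrm{score}_k(x)=\sum_bx_bf_b$. Step 4 can err only if $x^*$ scores at least as high for a wrong cluster as for the right one, or if a wrong bijection scores at least as high as the identity.

A Bernoulli($p$) variable $Z$ satisfies $\mathbb Ee^{aZ}\le\exp(p(e^a-1))$. So the conditional error probability of Step 4 on this candidate is at most
$$
\sum_{l\ne k^*}\inf_{0\le t\le1}e^{-\theta^*\alpha^S_{k^*}\hat g_t(k^*,l)}+\sum_{\sigma\ne\mathrm{id}}\ \inf_{0\le t\le1}e^{-\sum_kL_k\alpha_k^S\hat g_t(k,\sigma(k))},\tag{15}
$$
where $\sigma$ fixes every element of $J$. By Lemma 3 and a union bound over $J$,
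$$
\mathbb P(\hat y\ne k^*)\le Ce^{-c\delta^2m}+2^K\times\big(\text{the supremum of (15) over accurate candidates}\big).\tag{16}
$$

It remains to bound $\hat g_t$ from below. Let $k\ne l$ and $s_{kl}=\|q_k^S-q_l^S\|_1$. By (b) and (c),
$$
\hat q_k-\hat q_l=q_k^S-q_l^S+O(\delta s_{kl}).\tag{17}
$$
Hence $|\phi_b|$ and $|f_b|$ are at most $Cs_{kl}/\delta$. Let $\bar q_k=(\hat q_k+\delta)/(1+K\delta)$, which is a probability vector. Using (c),
$$
\sum_b\tilde q_k(b)f_b=\sum_b(\tilde q_k(b)+\delta)\phi_b=-(1+K\delta)\,\mathrm{KL}(\bar q_k\|\bar q_l)+O(\delta s_{kl}^2).\tag{18}
$$
By Pinsker's inequality and (17), this is at most $-s_{kl}^2/4$.

Now use $1-e^x\ge-x-x^2$ for $|x|\le1$, and take $t=c\delta^2$. By (a) and Lemma 2,
$$
\hat g_t(k,l)\ge ts_{kl}^2/4-Ct^2s_{kl}^2/\delta^2\ge c\delta^4\Delta^2.
$$
Also $\hat g_t(k,k)=0$ and $\alpha_k^S\ge c\delta m$. Every $\sigma\ne\mathrm{id}$ moves at least two labels, whose $L_k$ sum to at least $L$. So (15) is at most $C\exp(-c\delta^5\Delta^2m\min\{\theta^*,L\})$. The first term of (16) obeys a bound of the same form, because $\Delta^2\theta^*\le C$. ∎

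*Proof of Corollaries 1 and 2.* We may assume $\|\theta\|_1\ge4/\kappa$, since otherwise the bounds hold with a large $C$. Take $c_0$ from Theorem 1 with $\kappa/4$ in place of $\kappa$, and let $M=2/c_0$.

Let $H$ consist of $\mathcal L$ and the nodes with $\Delta^2\theta_j\|\theta\|_1\ge M$. Even after one unlabeled node is deleted, $H$ has volume at least $\|\theta\|_1/2$, with at least $\kappa\|\theta\|_1/4$ in each community. So $H$ is self-supporting at level $c_0\Delta^2$, and every set containing it is $\kappa/4$-balanced. Theorem 1 applies with $m\ge\|\theta\|_1/2$. ∎

## E Proof of Theorem 2

Take $P=(1-\Delta)\mathbf 1\mathbf 1'+\Delta I_K$, which satisfies (5). Name the communities so that $L=L_1+L_2$.

Start from a labeling that puts the new node in community 1. Partition the nodes of communities 1 and 2 into groups $G_0,G_1,G_2,\dots$, with their labeled nodes in $G_0$ and the new node in $G_1$. Set $\chi_0=1$, and draw independent uniform signs $\chi_g$ for $g\ge1$. Exchange labels 1 and 2 throughout $G_g$ when $\chi_g=-1$. Predicting $k^*$ is then the same as predicting $\chi_1$.

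The next lemma is an instance of information percolation (Abbe and Boix-Adserà, 2018; Polyanskiy and Wu, 2018). We include a proof.

**Lemma 4.** *If $\Delta^2\sum_{g\ge2}\mathrm{vol}(G_g)^2\le1/4$, then every classifier has average error at least $\frac14\exp(-4\Delta^2\mathrm{vol}(G_0)\mathrm{vol}(G_1))$.*

*Proof.* Only the edges between different groups have laws that depend on the signs. Let $Y_{gg'}$ collect the edges between $G_g$ and $G_{g'}$. Its law is $Q_+$ or $Q_-$, according to $Z=\chi_g\chi_{g'}$.

For $p\le1/2$, the Hellinger affinity of Bernoulli($p$) and Bernoulli($(1-\Delta)p$) is at least $1-\frac58\Delta^2p\ge e^{-\Delta^2p}$. Hence
$$
\Big(\sum_y\sqrt{Q_+(y)Q_-(y)}\Big)^2\ge e^{-x_{gg'}},\qquad x_{gg'}=2\Delta^2\mathrm{vol}(G_g)\mathrm{vol}(G_{g'}).
$$
Condition on all the other observations, and let $\pi$ be the conditional probability that $Z=1$. A direct calculation and Cauchy–Schwarz give
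$$
\mathrm{Var}\,\mathbb E[Z\mid Y_{gg'}]=\Big(1-\sum_y\frac{Q_+(y)Q_-(y)}{\pi Q_+(y)+(1-\pi)Q_-(y)}\Big)\mathrm{Var}\,Z\le(1-e^{-x_{gg'}})\mathrm{Var}\,Z.
$$
Under this conditioning, $\mathbb E[\chi_1\mid Z]$ is affine in $Z$, and $Y_{gg'}$ is independent of $\chi_1$ given $Z$. Replace $Y_{gg'}$ by an observation that reveals $Z$ with probability $1-e^{-x_{gg'}}$ and otherwise reveals nothing. By the last display, this cannot decrease $\mathbb E(\mathbb E[\chi_1\mid\text{data}]^2)$.

Make this replacement for every pair in turn. If no path of revealed pairs joins $G_1$ to $G_0$, flipping the component of $G_1$ shows that the posterior mean of $\chi_1$ is zero. So the original Bayes error is
$$
\tfrac12\mathbb E\big(1-|\mathbb E[\chi_1\mid\text{data}]|\big)\ge\tfrac14\mathbb E\big(1-\mathbb E[\chi_1\mid\text{data}]^2\big)\ge\tfrac14\mathbb P(\text{no such path}).
$$

Represent each pair by $r$ parallel links, each open with probability $1-e^{-x_{gg'}/r}$. The events that individual paths are not open are decreasing. By the Harris inequality, the probability of their intersection is at least the product of their probabilities. Letting $r\to\infty$ gives $\mathbb P(\text{no such path})\ge e^{-\Sigma}$, where $\Sigma$ sums $\prod x_{gg'}$ over the simple paths from $G_1$ to $G_0$. Finally,
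$$
\Sigma\le x_{01}\sum_{j\ge0}\Big(2\Delta^2\sum_{g\ge2}\mathrm{vol}(G_g)^2\Big)^j\le2x_{01}.\qquad∎
$$

*Proof of Theorem 2.* Let $y^0$ be the $4\kappa$-balanced labeling in the statement. Its existence implies $4\kappa\le1/K$. If $\|\theta\|_1<1/\kappa$, keep $y^0$ and apply Lemma 4 with only two groups, $G_1$ being the new node alone. So assume $\|\theta\|_1\ge1/\kappa$.

**The labeling.** Let $S_0=\mathrm{Core}(c_0\Delta^2)$, $\lambda_1=8K\rho\Delta^2$ and $S_1=\mathrm{Core}(\lambda_1)\supset S_0$. Use $y^0$ on $S_0$. Sort the remaining nodes by decreasing $\theta_j$, and let $w$ be their volume. Cut the list into $K$ blocks, at the points where the partial sums first reach $w/K,2w/K,\dots$. Give the first $K-2$ blocks the labels $3,\dots,K$.

In the last two blocks, pair off consecutive nodes, and give the two nodes of each pair the labels 1 and 2. A last node may be left as a singleton, which we treat as a pair. The differences of $\theta_j$ within pairs sum to at most $1/2$. So, however the pairs are flipped, each community has volume at least $w/K-1/2$ outside $S_0$.

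**The groups.** Let $G_2,G_3,\dots$ be the pairs that are disjoint from $S_1$. By (3), their nodes satisfy $\theta_jV(\theta_j)<1/\lambda_1$.

- If $K\ge3$, these nodes come after the first block, so $V(\theta_j)\ge w/K$. The sum of their $\theta_j^2$ is then at most $K/\lambda_1$.
- If $K=2$, the definition of $\rho$ bounds this sum by $\rho/\lambda_1$.

In both cases, $\sum_{g\ge2}\mathrm{vol}(G_g)^2\le2K\rho/\lambda_1=1/(4\Delta^2)$.

Let $H$ consist of all other existing nodes of communities 1 and 2. A pair that meets $S_1$ has its larger node in $S_1$, so $\mathrm{vol}(H)\le2m(\lambda_1)$.

- If $\theta^*\le L$, take $G_0=H$, and let $G_1$ be the new node alone.
- If $L<\theta^*$, take $G_0=H\cap\mathcal L$, and let $G_1$ consist of $H\cap\mathcal U$ and the new node.

In both cases,
$$
\mathrm{vol}(G_0)\mathrm{vol}(G_1)\le2m(\lambda_1)\min\{\theta^*,L\}+1.
$$

**Balance.** Labels in $S_0$ change only when $L<\theta^*\le1$ and $S_0$ contains an unlabeled node. In that case $\mathrm{vol}(S_0)\ge1/c_0\ge1/\kappa$. Each community then keeps volume at least $4\kappa\,\mathrm{vol}(S_0)-1\ge3\kappa\,\mathrm{vol}(S_0)$ in $S_0$. So, in every case, each community has total volume at least
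$$
3\kappa\,\mathrm{vol}(S_0)+w/K-1/2\ge\kappa\|\theta\|_1.
$$
Thus (6) holds for every choice of signs, and Lemma 4 gives the theorem. ∎

## F Proof of Theorem 3

Constants may now depend on $r_0$. We use the names that the communities had before renaming. The quantities $v_k$, $\alpha_k$ and $q_k$ refer to the original model. All entries of the $q_k$ are at least $c$, and $\alpha_k\asymp\|\theta\|_1$.

Put $h_t(x,z)=(1-t)x+tz-x^{1-t}z^t$. Taylor's formula gives
$$
h_t(x,z)=t(1-t)(z-x)^2\int_0^1(1-r)\,x^{1-t}\big(x+r(z-x)\big)^{t-2}\,dr.\tag{19}
$$
The integral is of order $1/x$ when $x\asymp z$. It is Lipschitz on compact subsets of $(0,\infty)^2$, uniformly in $t\in[0,1]$.

We have $g_t(k,l)=\sum_bh_t(q_k(b),q_l(b))$. With $\omega_{kl}=\|q_k-q_l\|_1$, it follows that
$$
g_t(k,l)\le C\omega_{kl}^2\le C'g_{1/2}(k,l).\tag{20}
$$
In particular,
$$
I\le C\theta^*\|\theta\|_1\min_{k\ne l}\omega_{kl}^2\le C\theta^*\Delta^2\|\theta\|_1.\tag{21}
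$$
So $\Delta^2\|\theta\|_1\to\infty$ and $I=o(\|\theta\|_1)$.

**F.1 The upper bound.** Fix $\delta$ and a model $\mathcal M(\sigma,k)$. Its community volumes differ from the original ones by $o(1)$. As in the proof of Corollary 1, its core has volume $(1-o(1))\|\theta\|_1$. So Lemma 3 and (16) apply, with $\kappa/2$ in place of $\kappa$. The first term of (16) is eventually below $e^{-I}$.

By (d), an accurate candidate has $v_b^S=(1+O(\delta))v_b$. The vector $q_l^S$ is obtained from $q_l$ by multiplying coordinate $b$ by $v_b^S/v_b$ and renormalizing. On the simplex, this map and its derivative are within $O(\delta)$ of the identity. Combining this with (b), (c) and (17) gives, for all $l$ and $l'$,
$$
\bar q_l=q_l+O(\delta),\qquad\tilde q_l=\bar q_l+O(\delta),\qquad\bar q_{l'}-\bar q_l=q_{l'}-q_l+O(\delta\omega_{ll'}).
$$
By (19), $\sum_bh_t(\bar q_l(b),\bar q_{l'}(b))=g_t(l,l')+O(\delta\omega_{ll'}^2)$.

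Write $\Psi(x)=e^x-1-x$, and take $\phi_b$ and $f_b$ for the pair $(l,l')$. Then
$$
\sum_bh_t(\bar q_l(b),\bar q_{l'}(b))=t\,\mathrm{KL}(\bar q_l\|\bar q_{l'})-\sum_b\bar q_l(b)\Psi(t\phi_b),
$$
$$
\hat g_t(l,l')=-t\sum_b\tilde q_l(b)f_b-\sum_b\tilde q_l(b)\Psi(tf_b).
$$
The first terms differ by $O(\delta\omega_{ll'}^2)$, by (18). So do the second terms, because $\phi_b=O(\omega_{ll'})$ and $f_b=\phi_b+O(\delta\omega_{ll'})$. Hence, uniformly in $t$,
$$
\hat g_t(l,l')=g_t(l,l')+O(\delta\omega_{ll'}^2).
$$

The weights in (15) are $(1+O(\delta))D^*$ and $(1+O(\delta))D_l$. By (20), the exponents in (15) are therefore at least $1-C\delta$ times
$$
D^*\max_tg_t(k,l)\qquad\text{and}\qquad\max_t\sum_lD_l\,g_t(\sigma(l),\sigma'(l)),
$$
where $l\ne k$ in the first and $\sigma'\ne\sigma$ in the second. The first is at least $I$. So is the second when $\sigma'\in\mathfrak S$. If $\sigma'\notin\mathfrak S$, it moves a class that is not light. The second is then at least $c\sqrt{\theta^*}\|\theta\|_1\min_{l\ne l'}\omega_{ll'}^2$, which eventually exceeds $I$ by (21). Since $I\to\infty$, this proves the upper bound.

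**F.2 The lower bound.** We use the standard tilting argument for Chernoff lower bounds; see Zhou and Li (2018) for a refined version.

Let $Q\ne Q'$ be products of Bernoulli laws. Suppose that, wherever their parameters $p$ and $p'$ differ, $p\asymp p'=o(1)$ uniformly. By (19), $h_t(1-p,1-p')=o(h_t(p,p'))$. Therefore
$$
\psi(t):=-\log\sum Q^{1-t}Q'^t=-\sum_{\text{edges}}\log\big(1-h_t(p,p')-h_t(1-p,1-p')\big)=(1+o(1))\sum_{\text{edges}}h_t(p,p').
$$
Let $t\in(0,1)$ maximize $\psi$. Let $Q_t\propto Q^{1-t}Q'^t$ and $\Lambda=\log(Q'/Q)$. Under $Q_t$, $\Lambda$ has mean zero and variance at most $C\sum(p-p')^2/p\le C\psi(1/2)\le C\psi(t)$. By Jensen's inequality, the two error probabilities of any test sum to at least
$$
\sum\min(Q,Q')\ge e^{-\psi(t)}\,\mathbb E_{Q_t}e^{-|\Lambda|}\ge e^{-\psi(t)-C\sqrt{\psi(t)}}.\tag{22}
$$

Suppose the first term of (7) is the minimum, attained at $(k,l)$. Compare $\mathcal M(\mathrm{id},k)$ with $\mathcal M(\mathrm{id},l)$. Only the law of $X$ differs. In the first model, $X_j$ has mean $D^*q_k(y_j)\theta_j/v_{y_j}=O(\theta^*)$, and similarly in the second. Since $h_t$ is homogeneous, $\sum h_t(p,p')=D^*g_t(k,l)$.

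Suppose instead that the second term is the minimum, attained at $(\sigma,\sigma')$. Choose $k$ with $\sigma^{-1}(k)\ne\sigma'^{-1}(k)$, and compare $\mathcal M(\sigma,k)$ with $\mathcal M(\sigma',k)$. Only the edges that touch a light class differ in law, and their probabilities are $O(\sqrt{\theta^*})$.

The edges among the light classes and the new node have total probability $O(\theta^*)$. For any other node $j$, the edge to a labeled node $i$ of a light class $l$ has probability $\theta_i\alpha_l\,q_{\sigma(l)}(y_j)\theta_j/v_{y_j}$ in the first model, and similarly in the second. Hence
$$
\sum h_t(p,p')\le\sum_lD_l\,g_t(\sigma(l),\sigma'(l))+o(1).
$$

In both cases, the two models have the same observed labels and different correct answers, and $\max_t\psi(t)\le(1+o(1))I$. By (22), every classifier has $\mathrm{Err}(\tilde y)\ge e^{-(1+o(1))I}$. ∎
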